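# Communication-Efficient Empirical Risk Minimization on Arbitrarily Partitioned Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the arbitrary partition model, an $n\times d$ data matrix is the sum of matrices held by $s$ workers, so no worker needs to own a complete example. Near-optimal protocols are known for least squares in this model. For general convex losses at high accuracy, however, standard methods exchange all $n$ residuals in each of $\sqrt d$ or more iterations. We propose two algorithms that use sketches to find the few residuals that have moved. The first minimizes a sum of arbitrary convex Lipschitz losses to inverse polynomial accuracy with $\tilde O(s(n+d^2))$ bits. It covers logistic regression, support vector machines and linear programming. The bound is optimal up to logarithms for $n\ge d^2$, and for all $n\ge d$ in high-accuracy $\ell_p$ regression. The second algorithm, with a matching lower bound, shows that constant-accuracy $\ell_p$ regression has communication complexity $\tilde\Theta(s(d^2+n^{1-2/p}d^{2/p}))$ for every fixed $p>2$.

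## I. Introduction

Training data are often recorded in several places, with different parties holding different parts of the same example. Learning a linear predictor from such data is the problem

$$\min_{\|x\|_\infty\le\Lambda} f(x)=\sum_{i=1}^n f_i(a_i^\top x-b_i),\qquad [A\ b]=\sum_{j=1}^s[A^{(j)}\ b^{(j)}],\tag{1}$$

where $a_i^\top$ is row $i$ of $A$ and the losses $f_i$ are public convex functions. Worker $j$ holds $[A^{(j)}\ b^{(j)}]$ and talks to a master node, which must output the solution. This is the arbitrary partition model [1], [2]. It includes vertical federated learning, where each worker owns some of the features.

When every example sits on one worker, gradients can be formed locally, and even linear programs can be solved with communication nearly independent of $n$ [3], [4]. In problem (1), a residual must be aggregated before its loss can be evaluated. One gradient then costs about $n$ numbers per worker. Cutting plane methods use $\tilde O(d)$ gradients, which is no cheaper than sending the data. A direct simulation of the Lee–Sidford interior point method [6] still exchanges about $n\sqrt d$ numbers per worker.

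Linear sketches avoid this cost for $\ell_p$ regression with $p\le2$ at moderate accuracy [2]. That work sets aside $p>2$, where even estimating a norm takes $\Omega(n^{1-2/p})$ bits, and does not treat general losses.

*The difficulty is that the influence of an example depends nonlinearly on a residual that nobody holds. Reaching $\tilde O(n)$ numbers per worker means looking at a typical residual only polylogarithmically often during the whole run. It also rules out exact Newton steps, since an exact product with the Hessian passes through all $n$ examples.*

Our contributions are as follows.

1. We propose SketchedIPM, which solves (1) to inverse polynomial accuracy with $\tilde O(s(n+d^2))$ bits. It needs no smoothness, strong convexity or conditioning assumption. For $n\ge d^2$, the whole training run costs as much as one gradient, up to logarithms.
2. We propose SketchedCentroid, which solves $\ell_p$ regression for fixed $p>2$ and constant accuracy with $\tilde O(s(d^2+n^{1-2/p}d^{2/p}))$ bits.
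3. We prove lower bounds for all interactive protocols. They match the second result for all $n\ge d$. They match the first for $n\ge d^2$, and for all $n\ge d$ in relative-error regression.

**Table I. Comparison of related protocols**

| Problem | Partition | Accuracy | Bits, up to logarithms | Reference |
|---|---|---|---|---|
| Well-conditioned linear programs | by rows | high | $sd^{1.5}+d^2$ | [4] |
| Least squares | arbitrary | $1+\varepsilon$ | $sd^2+sd/\varepsilon$ | [2] |
| $\ell_p$, $1<p<2$ | arbitrary | $1+\varepsilon$ | $sd^2/\varepsilon+sd/\mathrm{poly}(\varepsilon)$ | [2] |
| $\ell_p$, $p>2$ | arbitrary | factor $\mathrm{poly}(d)$ | $sn^{1-2/p}\mathrm{poly}(d)$ | embedding of [5] |
| Any loss | arbitrary | exact | $snd$ | send the data |
| Any convex loss, linear programs | arbitrary | high | $s(n+d^2)$ | Theorem 1 |
| $\ell_p$, $p>2$ | arbitrary | $1+\varepsilon$, fixed $\varepsilon$ | $s(d^2+n^{1-2/p}d^{2/p})$ | Theorem 2 |

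## II. Related Works

### A. Distributed Regression and Linear Programming

The closest work is by Li, Lin and Woodruff [2]. Besides the upper bounds in Table I, they prove lower bounds for $p\le 2$, including $\Omega(sd^2)$. The protocols of [3], [4] use the row partition, under which Gram matrices add across workers. In our model, $A^\top DA$ contains cross terms between workers.

### B. Interior Point and Cutting Plane Methods

We use the weighted central path, the trigonometric barrier and the idea of a mixed norm from Lee and Sidford [6]. The $\cosh$ potential follows Cohen, Lee and Song [7]. Regularized leverage weights with a perturbed exponent, and heavy hitter tests on dyadic intervals, come from [8], [9]. Those algorithms optimize running time and read the whole matrix, which our budget does not allow. Our linear solver learns a preconditioner as Dunagan and Harvey do [10], an approach that Vladu brought to interior point methods [11].

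Gaussian-weighted centroids were used to limit movement in convex body chasing [12]. We use them to limit communication.

### C. Sketching

Ivkin et al. [14] locate the large coordinates of an aggregated vector with Count Sketch [13] and fetch their values in a second round. Xian, Huang and Huang [15, Lemma 3] change a diagonal preconditioner only where the accumulated error has just been cleared, which keeps their auxiliary sequence exact. Lemma 5 below is an approximate form of this device.

We now fix the model. The parties share random coins, and local computation is free. Let $\Lambda\ge2$ bound $n,d,s$ and the entries of $[A\ b]$. Put $L=C_0\ln\Lambda$ for a sufficiently large constant $C_0$. The notation $\tilde O$ hides powers of $L$, while $\lesssim$ and $\asymp$ hide constants independent of $C_0$. Constants may depend on $p$.

A *measurement* is a public affine function of $[A\ b]$ with coefficients at most $e^{O(L)}$. Each worker evaluates its part, rounds it to a multiple of $2^{-CL}$, and sends it modulo $2^{CL}$ (compare [4]). The master adds the parts and broadcasts the result. This costs $O(sL)$ bits, however large the individual shares are. We call the rounding error *negligible*, because $C$ can be any large constant. A vector or matrix is *measurable* if its entries are such affine functions.

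"With high probability" means with failure probability at most $e^{-L/2}$. Each protocol uses $\tilde O(d)$ such statements, with fresh coins, so all hold together with probability at least $1-1/\Lambda$. We condition on this event and abort any run that exceeds its budget.

**Lemma 1.** *Let $K\ge1$ be public. Each task below takes $\tilde O(K)$ measurements and succeeds with high probability.*

*(a) Given a measurable vector $z$ with $\sum_i\min(1,z_i^2)\le K$, estimate every entry within $1/4$.*

*(b) (Detect.) Given a measurable matrix with rows $Z_i$ and $\sum_i\min(1,\|Z_i\|^2)\le K$, flag every row of norm at least $1$ and no row of norm below $1/L$.*

*Proof.* Count Sketch with $O(K)$ buckets and $O(L)$ repetitions has entrywise error at most $\|z_{\rm tail}\|/(8\sqrt K)$, where the tail omits the $\lceil K\rceil$ largest entries [13]. Here $\|z_{\rm tail}\|^2\le K$, which gives (a).

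For (b), draw $O(L)$ standard Gaussian vectors $g$. With high probability, $\|Z_i\|\le\max_g|Z_ig|\le2\sqrt L\|Z_i\|$ for all $i$. Apply (a) to each $Zg$ with bound $4LK$, and flag the rows that have an estimate of magnitude at least $1/2$. ∎

A *dyadic interval* is an interval $(t-\ell,t]$ where $\ell$ is a power of two dividing $t$. In both algorithms, every interval of iterations is a disjoint union of fewer than $L$ dyadic intervals.

## III. Sketched Algorithms with Lazy Refreshing

### A. Weighted Least Squares Subroutine

Assume $A^\top A\succeq I$. For a positive diagonal matrix $D$, let $P$ be the orthogonal projector onto the range of $D^{1/2}A$. The leverage scores are $\sigma_i(D)=P_{ii}$, and we write $\sigma(I)=\sum_{i\in I}\sigma_i$. Set $\theta=L^{-20}$.

**Lemma 2.** *Let $D,y,r$ be public, with $D,D^{-1},y,r$ bounded by $e^{O(L)}$, and let*

$$x^\circ=\arg\min_x\ y^\top Ax+\tfrac12\|D^{1/2}(Ax-r)\|^2 .$$

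*Suppose $R\ge\|D^{1/2}(Ax^\circ-r)\|$ and $R\ge e^{-O(L)}$. For $0\le V\le4d$, a procedure $\mathrm{Solve}(D,y,r;V)$ returns $\tilde x$ such that, with high probability, $E=D^{1/2}A(\tilde x-x^\circ)$ satisfies, for all $i$ and $I$,*

$$|E_i|\le\frac{\theta R\sqrt{\sigma_i}}{\sqrt d+V},\qquad \|E_I\|\le\frac{\theta R}{\sqrt d}\left(1+\sqrt{\frac{\sigma(I)}{\sqrt d+V}}\right).\tag{2}$$

*A call takes $\tilde O(d(\sqrt d+V))$ measurements. A sequence of calls takes $\tilde O(d^2+d\cdot\mathrm{var})$ additional measurements in total, where $\mathrm{var}=\int\sum_i\sigma_i(D)\,|\mathrm d\log D_i|$ along any piecewise smooth path through the successive matrices $D$.*

*Proof.* The accuracy bound is an entrywise sketch-and-solve guarantee, in the spirit of [16]. Let $\Pi$ have $k=\Theta(Ld(\sqrt d+V)/\theta^2)$ rows of independent $N(0,1/k)$ entries. Define $\tilde x$ by inserting $\Pi$ inside the squared norm. Let $U$ be an orthonormal basis of the range of $D^{1/2}A$, and let $v=D^{1/2}(Ax^\circ-r)$. Subtracting the two optimality conditions gives

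$$E=-UG^{-1}h,\qquad G=U^\top\Pi^\top\Pi U,\qquad h=U^\top(\Pi^\top\Pi-I)v.$$

On a fixed $j$-dimensional subspace, $\Pi$ preserves inner products of unit vectors up to $O(\sqrt{jL/k})$, except with probability $e^{-L}$. Apply this to the span of $U$ and $v$, and to the span of $v$ and each column of $P$. We get

$$\|G-I\|\lesssim\sqrt{dL/k},\qquad\|h\|\lesssim R\sqrt{dL/k},\qquad|(Uh)_i|\lesssim R\sqrt{L\sigma_i/k}.$$

Thus $E=-Uh+U\psi$ with $\|\psi\|\lesssim RdL/k$. Since $|(U\psi)_i|\le\sqrt{\sigma_i}\|\psi\|$ and $\sqrt d+V\le5d$, this proves (2), with room for a negligible error in $\tilde x$.

We next bound the cost. A product with the sketched Hessian takes $k+d$ measurements. A second sketch with $O(dL)$ rows gives a matrix $H_0$ whose products take $\tilde O(d)$ measurements. Both matrices are within a factor $1.01$ of $H=A^\top DA$. Richardson iteration therefore finds $\tilde x$ with $O(L)$ large products and $O(L)$ solves in $H_0$.

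For those solves we keep a public preconditioner $M$ across calls, initially $I$. Let $X=M^{-1/2}H_0M^{-1/2}$. Given the current residual $g$, let $u$ be the unit vector along $M^{-1/2}g$, and compute $Xu$.

- If $u^\top Xu<1/10$, replace $M$ by $M^{1/2}(I-\frac12uu^\top)M^{1/2}$ and restart the solve.
- Otherwise, if $\|Xu\|^2>10\,u^\top Xu$, put $v=Xu/\|Xu\|$, replace $M$ by $M^{1/2}(I+vv^\top)M^{1/2}$ and restart.
- Otherwise, add $M^{-1}g/10$ to the solution. Here $\|u-Xu/10\|^2\le0.99$, so $O(L)$ such steps finish the solve.

To count restarts, use the potential

$$S=\log\det\tfrac{M+H}{2}-\tfrac12\log\det M-\tfrac12\log\det H\ \ge0,$$

which is initially $O(dL)$. Put $Y=M^{-1/2}HM^{-1/2}$. In the first case $u^\top Yu\le1/9$, so $u^\top(I+Y)^{-1}u\ge0.9$ and $S$ changes by at most $\log0.55+\frac12\log2<-\frac15$. In the second case $v^\top X^{-1}v<1/10$, so $v^\top Y^{-1}v\le1/9$ and $S$ changes by at most $\log\frac{10}9-\frac12\log2<-\frac15$.

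All matrices $H$ have spectrum in some $[1/B,B]$ with $B=e^{O(L)}$. We clip the eigenvalues of $M$ to this range, so measurement errors stay negligible. Clipping does not increase $S$. Indeed, the derivative of $S$ in an eigenvalue $m$ of $M$ with eigenvector $v$ is $v^\top(M+H)^{-1}v-1/(2m)$. This is nonnegative for $m\ge B$ and nonpositive for $m\le1/B$.

Finally, $\nabla_HS=(M+H)^{-1}-\frac12H^{-1}$ lies between $\pm\frac12H^{-1}$. Changes of $D$ thus add at most $\mathrm{var}/2$ to $S$. There are $O(dL+\mathrm{var})$ restarts, each costing $\tilde O(d)$. ∎

We also define $\mathrm{Probe}(Q,I;V)$. It draws a standard Gaussian vector $g$ supported on $I$, computes $\tilde x=\mathrm{Solve}(Q,-Q^{1/2}g,0;V)$, and returns the measurable vector $Q^{1/2}A\tilde x$ without transmitting it. This vector approximates $Pg$, whose entry $i$ is Gaussian with variance

$$\beta_i=\sum_{j\in I}P_{ij}^2,\qquad\text{where }\sum_i\beta_i=\sigma(I).\tag{3}$$

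With high probability $\|Pg\|^2\lesssim L\sigma(I)$. For $I=[n]$ and $V=0$ we have $\beta_i=\sigma_i$, and (2) bounds the error in entry $i$ by $O(\theta\sqrt{L\sigma_i})$. Averaging the squares of $\mathrm{poly}(L)$ probes therefore *estimates* $\sigma_i(Q)$ within $L^{-10}(\sigma_i+1/n)$. After the solves, each requested index costs $\tilde O(1)$ measurements.

### B. SketchedIPM (General Convex Losses)

**Reduction to absolute values.** We first publish $b$, using $n$ measurements. Suppose each $f_i$ is $\Lambda$-Lipschitz. On the box, all residuals lie in $[-R,R]$ with $R=2d\Lambda^2$. For an even $N$ and $1\le k\le N$, let $t_{ik}$ be the first point of $[-R,R]$ where the right derivative of $f_i$ reaches $\Lambda(2k/N-1)$, or $R$ if there is none. The function $\frac\Lambda N\sum_k|r-t_{ik}|$ has derivative within $2\Lambda/N$ of $f_i'$ almost everywhere on $[-R,R]$. For a suitable $N=\mathrm{poly}(\Lambda)\ge\Lambda$, this replacement changes $f$ on the box by a constant plus an error of at most $1/(4\Lambda)$.

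Next add $d$ examples whose rows are $n\Lambda$ times the coordinate vectors. Each has $N/2$ kinks at $n\Lambda^2$ and $N/2$ at $-n\Lambda^2$. Their slopes dominate those of the other terms, so clipping a point to the box never increases the objective. After renaming $n$, we have $n\ge d$ and $A^\top A\succeq I$. It suffices to minimize

$$F(x)=\sum_{i=1}^n\sum_{\alpha\in B_i}|r_\alpha|,\qquad r_\alpha=a_i^\top x-b_\alpha,$$

over $\mathbb R^d$ within $e^{-L/2}$. Here $B_i$ indexes the $N$ kinks of example $i$, and the offsets $b_\alpha$ are public. By the choice of $C_0$, the data, $nN$ and $F(0)$ are at most $e^{L/10}$.

**Centrality.** We use the constants

$$\kappa=L^{-1},\quad\rho=L^{-2},\quad\varepsilon_0=L^{-8},\quad\eta=L^{-10},\quad\gamma=\frac dn,\quad\omega=\frac{\rho^4}{\sqrt d},\quad T=\Big\lceil\frac{2L}{\eta\omega}\Big\rceil=\tilde O(\sqrt d).$$

A *state* consists of $x$, dual variables $y_\alpha\in(-\pi/2,\pi/2)$, weights $w_\alpha>0$ and a path parameter $\mu>0$. Operations on vectors are entrywise, and $i$ denotes the example containing $\alpha$. Define

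$$c=\cos y,\quad\nu=\mu w,\quad q=c^2w^{-1-\kappa},\quad Q_i=\sum_{B_i}q_\alpha,\quad W_i=\sum_{B_i}w_\alpha,\quad\varphi_\alpha=\frac{q_\alpha}{Q_i}.$$

The target weights $\tau$ and the centrality error $z=(z',z'')$ are

$$\tau_\alpha=(\sigma_i(Q)+\gamma)\varphi_\alpha+\frac\gamma N,\qquad\kappa z'=\frac{rc}{\nu}-\sin y,\qquad z''=\log\frac w\tau.\tag{4}$$

Note that $\sum_\alpha\tau_\alpha=3d$. The term $\gamma\varphi_\alpha$ is what will keep the communication from growing polynomially with $N$.

**Step norm.** For a vector $\zeta$ of scalars or pairs indexed by $\alpha$, consider four types of squared seminorms:

$$\text{I: }|\zeta_\alpha|^2,\qquad\text{II: }\frac1{\rho^2}\sum_iW_i|\zeta_{\alpha(i)}|^2,\qquad\text{III: }\frac1{\rho^2W_i}\sum_{B_i}w_\alpha|\zeta_\alpha|^2,\qquad\text{IV: }\frac1{\rho^4}\sum_\alpha w_\alpha|\zeta_\alpha|^2 .$$

Type I ranges over $\alpha$, type II over all selections $\alpha(i)\in B_i$, and type III over $i$. The weights are those at the start of the current iteration. We write these seminorms as $\|\zeta\|_m^2=\sum_\alpha m_\alpha|\zeta_\alpha|^2$, and set $\|\zeta\|_\star=\max_m\|\zeta\|_m$ and $|\zeta|_i=\max_{B_i}|\zeta_\alpha|$.

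**Records.** Example $i$ has a public record $(\bar r_i,\bar y_{B_i},\bar w_{B_i},\bar\mu_i)$ from its last refresh, where $\bar r_i$ stands for $a_i^\top x$. It also has a leverage estimate $\bar\sigma_i$. The quantities $\bar c,\bar\nu,\bar Q,\bar z$ are computed from these by the formulas above, with $\bar\sigma_i$ in place of $\sigma_i(Q)$. Put

$$D_\alpha=\bar c_\alpha^2/\bar\nu_\alpha,\qquad D_i=\sum_{B_i}D_\alpha,\qquad k_i=\max_{B_i}\bar c_\alpha/\bar\nu_\alpha,\qquad D=\mathrm{diag}(D_i).$$

The parties also keep $w$, $\mu$ and a vector $\hat y$, with block sums $\hat Y_i=\sum_{B_i}\hat y_\alpha$.

**Algorithm 1: SketchedIPM**

Set $\mu=e^L$, $\hat y=0$ and $\tilde x_0=0$, and choose $w$ as in the proof of Theorem 1. Set each record to $(0,0,w_{B_i},\mu)$ and estimate all $\sigma_i(\bar Q)$. For $t=1,\dots,T$:

1. *Step.* Let $\delta=(\delta',\delta'')$ minimize $\langle\sinh(L^4\bar z),\delta\rangle$ over $\|\delta\|_\star\le1$. Put $u=\kappa\delta'+\delta''\sin\bar y$. Update $\hat y\leftarrow\hat y-\eta\bar cu$, $w\leftarrow we^{\eta\delta''}$ and $\mu\leftarrow\mu e^{-\eta\omega}$.
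2. *Observe.* Compute $\tilde x_t=\mathrm{Solve}(D,\hat Y,\bar r;0)$.
3. *Select.* For each dyadic $(t-\ell,t]$, run Detect on $Z_i=k_ia_i^\top(\tilde x_t-\tilde x_{t-\ell})/\eta$, restricted to examples not refreshed after iteration $t-\ell$. Let $I_t$ contain the flagged examples and those whose sum of $|\delta|_i+\omega$ since the last refresh is at least $1$. Put $V_t=\sum_{I_t}W_i$.
4. *Probe.* If $I_t\neq\varnothing$, draw $O(L)$ vectors $\mathrm{Probe}(\bar Q,I_t;V_t)$.
5. *Refresh.* Compute $x^+=\mathrm{Solve}(D,\hat Y,\bar r;V_t)$. For each $i\in I_t$, measure $r_i^+=a_i^\top x^+$ and set $\hat y_\alpha\leftarrow\hat y_\alpha+D_\alpha(r_i^+-\bar r_i)$ on $B_i$. Then replace its record by $(r_i^+,\hat y_{B_i},w_{B_i},\mu)$.
6. *Update leverage scores.* For each dyadic interval ending at $t$, run Detect on the matrix whose columns are the probes of that interval divided by $\sqrt{\eta\gamma}$. Estimate $\sigma_i(\bar Q)$ afresh for the flagged rows and for $i\in I_t$.

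Output $\tilde x_T$, clipped to the box.

The bounds $K$ supplied to Detect are derived in the analysis.

### C. SketchedCentroid ($\ell_p$ Regression)

Here we seek $x$ with $\|Ax-b\|_p\le(1+\varepsilon)\mathrm{OPT}$, where $\mathrm{OPT}=\min_{x\in\mathbb R^d}\|Ax-b\|_p$ and $\varepsilon\ge1/\Lambda$.

**Conditioning.** The following step works for every $p\ge1$. Measure $S[A\ b]$ exactly, for a random sign matrix $S$ with $O(dL)$ rows. With high probability $S$ is, up to scale, a constant-distortion embedding of the column space. If the system is consistent, the sketch gives an exact solution. Otherwise, drop dependent columns of $A$ and let $R_0$ be the triangular factor in a QR factorization of the sketch.

Each worker multiplies its share by $KR_0^{-1}$ and rounds to integers, for a large $K=\mathrm{poly}(\Lambda)$. Since $R_0$ is triangular, the multiplication amounts to an affine change of variables and a rescaling. The rounding changes every residual norm by a factor $1\pm\varepsilon$. At a cost of $\tilde O(d^2)$ measurements, we may thus assume that all singular values of $[A\ b]$ lie in $[1,\mathrm{poly}(\Lambda)]$. Then $\mathrm{OPT}$, $1/\mathrm{OPT}$ and the norm of a minimizer $x^*$ are at most $\mathrm{poly}(\Lambda)$.

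**A loss that ignores small residuals.** Let $p>2$, $k=\Theta(dL/\varepsilon^2)$ and $t_0=k^{-1/p}$. As in precision sampling [17], draw thresholds $t_i=t_0U_i^{1/p}$ with independent $U_i$ uniform on $[0,1]$. Define the convex function $G(r)=\sum_ig_i(r_i)$ by

$$g_i(r)=\frac{p-1}{k}\Big(\frac{|r|}{t_i}-1\Big)_++p(p-1)\int_{t_0}^\infty v^{p-2}(|r|-v)_+\,\mathrm dv.\tag{5}$$

Let $m=Cn^{1-2/p}k^{2/p}$ for a large constant $C$, and write $r(x)=Ax-b$.

**Algorithm 2: SketchedCentroid**

For each power of two $\Gamma\in[e^{-L},e^L]$, divide the data by $\Gamma$, draw thresholds, and do the following.

1. Measure a Gaussian sketch $B$ of $\mathrm{diag}(1/t_i)[A\ b]$ with $O(dL)$ rows. Put $\|v\|_B=\|B(v,0)\|$ and $x_0=\arg\min_x\|B(x,-1)\|$. Skip this $\Gamma$ if the minimum exceeds $2\sqrt m$.
2. Let $\mathcal G$ be the Gaussian law with density proportional to $\exp(-d\|x-x_0\|_B^2/2m)$.
3. For $j=0,1,\dots,O(dL)$:
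   - Let $x_j$ be the mean of $\mathcal G$ conditioned on the previous cuts.
   - Use Lemma 1(a) to estimate $r(x_0)$ if $j=0$, and otherwise $A(x_j-x_{j-\ell})$ for each dyadic $(j-\ell,j]$, with error at most $\varepsilon t_i/L$ in entry $i$.
   - Add stored estimates to approximate $r(x_j)$. Soft-threshold entry $i$ by $\varepsilon t_i$ to obtain $\hat r_j$.
   - Measure a nonzero approximation $h_j$ of $A^\top\nabla G(\hat r_j)$, using any subgradient. Add the cut $h_j^\top(x-x_j)\le0$.
   - If $G(\hat r_j)\le2$, give $x_j$ the score $\Gamma^p(G(\hat r_j)+\varepsilon)$.

Output the point with the smallest score.

## IV. Convergence and Communication Analysis

**Assumption 1 (Bounded data).** The shares are integer matrices, and $\Lambda$ bounds $n,d,s$ and the entries of their sum.

**Assumption 2 (Convex losses).** Each $f_i:\mathbb R\to\mathbb R$ is public, convex and $\Lambda$-Lipschitz.

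A loss that is Lipschitz only on the range of possible residuals can be extended linearly.

### A. SketchedIPM

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 uses $\tilde O(s(n+d^2))$ bits. With probability at least $1-1/\Lambda$, it solves (1) within additive error $1/\Lambda$.*

The analysis follows an auxiliary sequence that the parties never compute. At every moment, define

$$x=\arg\min_{v}\ \hat Y^\top Av+\tfrac12\|D^{1/2}(Av-\bar r)\|^2,\qquad y_\alpha=\hat y_\alpha+D_\alpha(a_i^\top x-\bar r_i).\tag{6}$$

Then $\sum_\alpha y_\alpha a_i=0$ holds exactly. We call this state *valid* if $\|z\|_\infty\le\rho$ and each of the *staleness terms*

$$k_i|a_i^\top x-\bar r_i|,\qquad|y_\alpha-\bar y_\alpha|/\bar c_\alpha,\qquad|\log(w_\alpha/\bar w_\alpha)|,\qquad|\log(\mu/\bar\mu_i)|$$

is at most $\varepsilon_0$. The second condition keeps $y_\alpha$ inside $(-\pi/2,\pi/2)$.

**Lemma 3.** *In a valid state, $\gamma\le W_i\le4$, $\sum_iW_i\le4d$, and*

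$$W_i\asymp\sigma_i(Q)+\gamma,\qquad\varphi_\alpha\lesssim\frac{w_\alpha}{W_i},\qquad\sigma_i(D)\lesssim W_i,\qquad D_i\asymp\mu W_ik_i^2.\tag{7}$$

*If $\tilde x=\mathrm{Solve}(D,\hat Y,\bar r;V)$, then the errors $\Delta_i=k_i|a_i^\top(\tilde x-x)|$ satisfy*

$$\Delta_i\lesssim\theta,\qquad\sum_{i\in I}W_i\Delta_i^2\lesssim\theta^2\Big(1+\frac{\sum_IW_i}{\sqrt d+V}\Big)\quad\text{for all }I.\tag{8}$$

*Moreover, $F(\tilde x)\le\min F+8\mu d$.*

*Proof.* We have $w=\tau e^{z''}$ and $\sum_{B_i}\tau_\alpha=\sigma_i(Q)+2\gamma$. With (4), this gives the bounds on $W_i$ and $\varphi_\alpha$. It also gives $w_\alpha\in[\gamma/2N,4]$, so $w_\alpha^\kappa\asymp1$.

The ratios $c/\bar c$ and $\nu/\bar\nu$ are $1+O(\varepsilon_0)$. Hence $\mu D_\alpha\asymp q_\alpha$ and $\sigma_i(D)\asymp\sigma_i(Q)$. Furthermore,

$$(\bar c_\alpha/\bar\nu_\alpha)^2=\frac{D_\alpha}{\bar\nu_\alpha}\asymp\frac{D_i\varphi_\alpha}{\mu w_\alpha}\lesssim\frac{D_i}{\mu W_i},\qquad D_i=\sum_{B_i}\bar\nu_\alpha(\bar c_\alpha/\bar\nu_\alpha)^2\lesssim\mu W_ik_i^2 .$$

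This proves (7).

Next, whenever $|rc/\nu-\sin y|\le0.1$, we have $\frac\pi2|r|-yr\le3\nu$. For $|y|\le\pi/4$, this follows from $|r|\le1.15\nu$. Otherwise $r$ and $y$ have the same sign, and it follows from $\frac\pi2-|y|\le\frac\pi2c$. Because $\sum y_\alpha a_i=0$, the sum $\sum y_\alpha r_\alpha$ is the same at every primal point, so it is at most $\frac\pi2\min F$. Summing over $\alpha$ gives $F(x)\le\min F+8\mu d$.

In particular $|r_\alpha|\le e^{O(L)}$. When $|\sin y_\alpha|\ge1/2$, we have $c_\alpha\ge\nu_\alpha/(3|r_\alpha|)$. Thus $D$, $\bar Q$ and their inverses are bounded by $e^{O(L)}$, as Lemma 2 requires. By (7), that lemma applies with $R^2=\mu d$, and $\Delta_i^2\asymp E_i^2/(\mu W_i)$. This gives (8). Replacing $x$ by $\tilde x$ changes $rc/\nu$ by $O(\theta)$, so the gap bound holds for $\tilde x$ too. ∎

A *segment* with direction $\delta$ keeps the records fixed and follows

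$$\hat y-h\bar cu,\qquad we^{h\delta''},\qquad\mu e^{-h\omega},\qquad0\le h\le\eta,$$

where $u=\kappa\delta'+\delta''\sin\bar y$. We also allow segments with $\omega$ replaced by $0$. Dots denote derivatives in $h$.

Call $\zeta$ *flat of size $a$* if $\max_i|\zeta|_i\le a$ and $\sum_iW_i|\zeta|_i^2\le a^2$. Its seminorms of types I–III are then at most $a/\rho$, and that of type IV is at most $a/\rho^2$.

**Lemma 4.** *Let $\|\delta\|_\star\le1$. At every valid point of a segment, the vector $\xi_\alpha=\bar c_\alpha a_i^\top\dot x/\bar\nu_\alpha$ is flat of size $O(\rho^2\|\delta\|_\star)$, and $\dot y=\bar c(\xi-u)$. Moreover,*

$$\|\dot z\|_\star\lesssim\|\delta\|_\star+\rho,\qquad\langle\delta,\dot z\rangle_m\ge\frac\kappa3\|\delta\|_m^2-O(\rho)\quad\text{for every }m.$$

*Proof.* **The primal step.** Differentiating (6) gives $\dot y=\bar c(\xi-u)$ and $\sum_\alpha\bar c_\alpha(\xi_\alpha-u_\alpha)a_i=0$. Hence $\xi$ is an orthogonal projection of $u$ in the inner product weighted by $\bar\nu$. With $H=A^\top DA$, we get

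$$\sum_iD_i(a_i^\top\dot x)^2=\dot x^\top H\dot x=\sum_\alpha\bar\nu_\alpha\xi_\alpha^2\lesssim\mu\rho^4\|\delta\|_\star^2 .$$

Also $D_i(a_i^\top\dot x)^2\le\sigma_i(D)\,\dot x^\top H\dot x$ and $|\xi|_i=k_i|a_i^\top\dot x|$. Flatness follows from (7).

Put $\chi=(\bar c/c)(u-\xi)\sin y$. Flatness for types I–III, and the projection property for type IV, give

$$\|\chi\|_m\le\kappa\|\delta'\|_m+\|\delta''\|_m+O(\rho).\tag{9}$$

**The first error.** Differentiating (4) gives

$$\kappa\dot z'=\frac{c\bar\nu}{\bar c\nu}\xi-(1+\kappa z'\sin y)\frac{\bar c}c(\xi-u)-(\kappa z'+\sin y)(\delta''-\omega).$$

Entrywise, this equals $\kappa\delta'+O(\kappa\rho)(|\xi|+|\delta|)+O(\omega)$. The constant vector $\omega$ has $\star$-norm at most $2\rho^2$. Therefore

$$\|\dot z'-\delta'\|_\star\lesssim\rho.\tag{10}$$

**The second error.** The derivative of $\log q$ is $2\chi-(1+\kappa)\delta''$. Let $J$ be the Jacobian of $\log\tau$ with respect to $\log q$. Then

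$$\dot z''=\delta''+(1+\kappa)J\delta''-2J\chi.\tag{11}$$

Take $P$ and $\sigma$ with respect to $Q$, and write $\hat\zeta_i=\sum_{B_i}\varphi_\alpha\zeta_\alpha$. In direction $\zeta$, the derivative of $\varphi_\alpha$ is $\varphi_\alpha(\zeta_\alpha-\hat\zeta_i)$, and that of $\sigma_i$ is $\sigma_i\hat\zeta_i-\sum_jP_{ij}^2\hat\zeta_j$. So

$$\tau_\alpha(J\zeta)_\alpha=(\sigma_i+\gamma)\varphi_\alpha\zeta_\alpha-\gamma\varphi_\alpha\hat\zeta_i-\varphi_\alpha\sum_jP_{ij}^2\hat\zeta_j .$$

Write these three terms as $J=J_0-J_1-J_2$. We have $\hat\zeta_i^2\le\sum_{B_i}\varphi_\alpha\zeta_\alpha^2$ and $0\preceq(P_{ij}^2)_{ij}\preceq\mathrm{diag}(\sigma)$. It follows that $J_0$, $J_0-J_1$ and $J$ are self-adjoint in the $\tau$-weighted inner product, with spectrum in $[0,1]$. The first is diagonal and the second is block diagonal.

Since $\sum_jP_{ij}^2=\sigma_i$, the Cauchy–Schwarz inequality gives

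$$|J_2\zeta|_i^2\le\frac1{\sigma_i+\gamma}\sum_jP_{ij}^2\hat\zeta_j^2 .$$

Use $P_{ij}^2\le\sigma_i\sigma_j$ for the maximum over $i$, and $\sum_iP_{ij}^2=\sigma_j$ for the weighted sum. Both are $O(\sum_j\sigma_j\hat\zeta_j^2)$, so $J_2\zeta$ is flat of size $O(\rho^2\|\zeta\|_\star)$. Similarly,

$$|J_1\zeta|_i^2\le\hat\zeta_i^2\lesssim\frac1{W_i}\sum_{B_i}w_\alpha\zeta_\alpha^2 .$$

Thus $J_1\zeta$ has seminorms $O(\rho\|\zeta\|_\star)$ of types I and II, and $O(\|\zeta\|_\star)$ of types III and IV. In particular $J$ is bounded in the $\star$-norm. With (9)–(11), this bounds $\|\dot z\|_\star$.

**The inner product.** Fix $m$. Let $J^{(m)}$ be $J_0$ for types I and II, $J_0-J_1$ for type III, and $J$ for type IV. Replacing $J$ by $J^{(m)}$ in (11) costs $O(\rho)$ in $\|\cdot\|_m$. With $\psi=J^{(m)}\delta''$, we have

$$\langle\delta'',J^{(m)}\chi\rangle_m=\langle\psi,\chi\rangle_m+O(\rho),\qquad\langle\delta'',\psi\rangle_m\ge\|\psi\|_m^2-O(\rho).$$

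For types I and II, this holds because $J_0$ is diagonal. For types III and IV, it holds because $m$ is proportional to $\tau$ on its support, up to a factor $1+O(\rho)$.

Put $a=\|\delta'\|_m$ and $b=\|\delta''\|_m$. Then

$$\begin{aligned}\langle\delta,\dot z\rangle_m&\ge a^2+b^2+(1+\kappa)\|\psi\|_m^2-2\|\psi\|_m(\kappa a+b)-O(\rho)\\&\ge a^2+b^2-\frac{(\kappa a+b)^2}{1+\kappa}-O(\rho).\end{aligned}$$

The bound $(\kappa a+b)^2\le3\kappa a^2+(1+\kappa/2)b^2$ finishes the proof. ∎

The next lemma shows that one measured number can refresh all $N$ dual variables of an example while barely moving the auxiliary state.

**Lemma 5.** *Suppose the state before step 5 is valid. Relative to their new records, the refreshed examples have staleness $O(\theta)$ at this state. Step 5 moves the state along a segment for the new records, with $\omega=0$, $\delta''=0$ and $\|\delta\|_\star\le\rho$.*

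*Proof.* Mark new values by $+$. For $i\in I_t$, the old state satisfies $y_\alpha=\hat y_\alpha^++D_\alpha(a_i^\top x-r_i^+)$. Together with (8), this gives the staleness claim and $D_\alpha^+\asymp D_\alpha$.

Define $u$ by $\bar c_\alpha^+u_\alpha=(D_\alpha-D_\alpha^+)(a_i^\top x-r_i^+)$ on the refreshed blocks, and $u=0$ elsewhere. For every $\alpha$,

$$y_\alpha=\hat y_\alpha^++\bar c_\alpha^+u_\alpha+D_\alpha^+(a_i^\top x-\bar r_i^+).$$

So the old state solves (6) for the new records and the vector $\hat y^++\bar c^+u$. Removing $\bar c^+u$ is a segment with $\delta'=u/(\kappa\eta)$. By (8) with $V=V_t$ and $I=I_t$, the vector $u$ is flat of size $O(\theta)$. Hence $\|\delta\|_\star\lesssim\theta/(\rho^2\kappa\eta)=L^{-5}$. ∎

*Proof of Theorem 1.* Let $\Phi=\sum\cosh(L^4z)$, summed over all $2nN$ entries. We prove by induction that, between iterations:

- (H1) $\Phi\le e^L$, and hence $\|z\|_\infty\le\rho/2$;
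- (H2) every staleness term is at most $\varepsilon_0/2$;
- (H3) $|\bar\sigma_i-\sigma_i(\bar Q)|\le\varepsilon_0(\sigma_i(\bar Q)+\gamma)$ for every $i$.

**Initialization.** Take $w_\alpha=W_i/N$ and consider the map

$$\mathcal T(W)_i=\big[W_i^{1+\kappa}\big(\sigma_i(W^{-1-\kappa})+2\gamma\big)\big]^{1/(2+\kappa)}.$$

Since $W_i^{1+\kappa}\sigma_i=a_i^\top(A^\top W^{-1-\kappa}A)^{-1}a_i$, this map is monotone and homogeneous of degree $(1+\kappa)/(2+\kappa)\le2/3$. It is therefore a $2/3$-contraction of $\log W$ in $\ell_\infty$.

Starting from $W=\mathbf 1$, apply it $O(L)$ times with estimated leverage scores. The iterates stay in $[\gamma,4]$, and the last one gives $\|z''\|_\infty=O(\eta)$. By Lemma 2 this takes $\tilde O(n+d^2)$ measurements. Initially $x=0$, $y=0$ and $\mu=e^L$, so $\|z'\|_\infty\le\eta$. Thus (H1)–(H3) hold.

**Staleness.** Step 1 is a segment. By Lemma 4, while the state is valid, $z$ and the staleness terms change at rate $O(1)$ along a segment. Its length is $\eta\ll\varepsilon_0$, so by continuity the state remains valid throughout step 1.

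Let $i\notin I_t$ have been last refreshed in iteration $t'$, with $t'=0$ if it never was. Split $(t',t]$ into dyadic intervals. None of them flagged $i$, so $k_i|a_i^\top(\tilde x_t-\tilde x_{t'})|\le L\eta$. By (8), we get $k_i|a_i^\top x-\bar r_i|\le L\eta+O(\theta)$.

The other rule in step 3 gives $|\hat y_\alpha-\bar y_\alpha|\le2\eta\bar c_\alpha$ and bounds both logarithmic terms by $\eta$. By (6), all staleness terms of $i$ are $O(L\eta)=O(\varepsilon_0/L)$. Lemma 5 covers $i\in I_t$, and the refresh segment adds only $O(\eta)$. This proves (H2), and validity throughout the iteration.

**Potential.** Fix $\bar z$ at the start of the iteration and put $\bar g=\sinh(L^4\bar z)$. By (H2), (H3) and (4), $\|z-\bar z\|_\infty\lesssim\varepsilon_0/\kappa$ along both segments. Thus $|\sinh(L^4z)-\bar g|\lesssim\rho(|\bar g|+1)$ entrywise.

Let $\Gamma=-\langle\bar g,\delta\rangle$, with $\delta$ from step 1. This is the dual norm of $\bar g$. The KKT conditions give

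$$-\bar g_\alpha=\sum_m\lambda_mm_\alpha\delta_\alpha,$$

where $\lambda_m\ge0$ vanishes unless $\|\delta\|_m=1$. Hence $\sum_m\lambda_m=\Gamma$. By Lemma 4, along the first segment,

$$\langle\bar g,\dot z\rangle=-\sum_m\lambda_m\langle\delta,\dot z\rangle_m\le-(\kappa/3-O(\rho))\Gamma .$$

The $\star$-norm is invariant under sign changes, so $\langle|\bar g|,|\dot z|\rangle\le\Gamma\|\dot z\|_\star$. We have $\|\dot z\|_\star=O(1)$ on the first segment and $O(\rho)$ on the refresh segment. The total change of $\Phi$ is therefore at most

$$L^4\eta\big(-\kappa\Gamma/3+O(\rho)(\Gamma+nN)\big)\le L^4\eta\,(nN-\kappa\Gamma/4).$$

Coordinate vectors have $\star$-norm at most $2/\rho^2$, so $\Gamma\ge\rho^2\|\bar g\|_\infty/2$. If $\Phi\ge e^L/2$, then $\|\bar g\|_\infty\ge e^{0.8L}$ and $\Phi$ decreases. Otherwise $\Phi$ grows by a factor of at most $e^{O(L^4\eta)}\le2$. This proves (H1).

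**Leverage scores.** Let $H=A^\top\bar QA$ before step 5, and let $H_I=\sum_{j\in I_t}\bar Q_ja_ja_j^\top\preceq H$. A refresh changes $\bar Q_j$ by a factor $1+O(\varepsilon_0)$, so $H^+-H$ lies between $\pm H_I/2$. Hence $(H^+)^{-1}-H^{-1}$ lies between $\pm H^{-1}H_IH^{-1}$. For $i\notin I_t$, the score $\sigma_i(\bar Q)$ therefore changes by at most the number $\beta_i$ in (3).

With high probability, for every $i$ some probe in step 4 has $(Pg)_i^2\ge\beta_i$. By (2) with $R^2=O(LV_t)$, the squared error in that entry is $O(\theta^2L\sigma_i/\sqrt d)$.

Suppose $\bar\sigma_i$ is not re-estimated during an interval. Then the squares of the $i$-th probe entries over that interval sum to at most $L\eta\gamma$. The total drift of $\sigma_i(\bar Q)$ is thus at most

$$2L\eta\gamma+O\big(T\theta^2L(\bar\sigma_i+\gamma)/\sqrt d\big)=O(L\eta)(\bar\sigma_i+\gamma).$$

Adding the error of the last estimate proves (H3).

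**Communication.** We first show that

$$\sum_tV_t=\tilde O(T\sqrt d)=\tilde O(d).\tag{12}$$

Between refreshes, $k_i$ is fixed and $W_i$ varies by at most a constant factor. The type II constraints give $\sum_iW_i(|\delta|_i+\omega)\lesssim\sqrt d$ in each iteration. So the examples selected by their accumulated steps have total weight $O(T\sqrt d)$.

Every segment satisfies $\sum_iW_i|\xi|_i\lesssim\sqrt d$ by flatness. Between the observations at $t-\ell$ and $t$ there are $2\ell$ segments. Split $Z_i$ into its true displacement $a$ and its observation error $b$, and use $\min(1,(a+b)^2)\le2|a|+2b^2$. With (8), this gives

$$\sum_iW_i\min(1,Z_i^2)\lesssim\ell\sqrt d+\theta^2\sqrt d/\eta^2\lesssim\ell\sqrt d .$$

Thus Detect may use $K=O(\ell\sqrt d/\gamma)$, and it flags weight $O(L^2\ell\sqrt d)$. Summing over dyadic intervals proves (12).

The measurements are now counted as follows.

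- Step 3 takes $\tilde O(T\sqrt d/\gamma)=\tilde O(n)$.
- Step 5 measures $\sum_t|I_t|\le\sum_tV_t/\gamma=\tilde O(n)$ residuals.
- A probe from iteration $t$ has squared norm $O(LV_t)$. In step 6, Detect may therefore use $K=\tilde O(1+\sum V_t/\gamma)$, summed over its interval. It flags $\tilde O(K)$ rows. The total is $\tilde O(n)$.
- The calls to Solve take $\sum_t\tilde O(d(\sqrt d+V_t))=\tilde O(d^2)$.
- We keep one preconditioner for $D$ and one for $\bar Q$. Each has $\mathrm{var}\lesssim\sum_tV_t$, so restarts take $\tilde O(d^2)$.

This is $\tilde O(n+d^2)$ measurements. At the end $\mu\le e^{-L}$, and Lemma 3 gives $F(\tilde x_T)\le\min F+e^{-L/2}$. ∎

**Corollary 1.** *Under Assumption 1, $\tilde O(s(n+d^2))$ bits suffice for each of the following tasks.*

*(a) Solve a feasible program $\min\{c^\top x:Ax\le b,\ \|x\|_\infty\le\Lambda\}$, with $c$ given as another data row, up to $1/\Lambda$ in the objective and in every constraint.*

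*(b) Solve $\ell_p$ regression within a factor $1+1/\Lambda$, for any fixed $p\ge1$ and any condition number.*

*Proof.* For (a), minimize $c^\top x+3d\Lambda^3\sum_i(a_i^\top x-b_i)_+$. The linear term varies by at most $2d\Lambda^2$ on the box, which bounds the violations. For (b), first apply the conditioning step of Section III-C. In both cases, use Theorem 1 with $\mathrm{poly}(\Lambda)$ in place of $\Lambda$. ∎

### B. SketchedCentroid

**Theorem 2.** *Fix $p>2$ and let $1/\Lambda\le\varepsilon\le1/10$. Under Assumption 1, with probability at least $0.9$, Algorithm 2 returns $x$ with $\|Ax-b\|_p\le(1+O(\varepsilon))\mathrm{OPT}$. It uses*

$$\tilde O\big(s(d^2+n^{1-2/p}d^{2/p}\varepsilon^{-2-4/p})\big)\text{ bits.}$$

We use two classical facts. A halfspace whose boundary passes through the mean of a log-concave law has probability at least $1/e$ [18]. A Gaussian with covariance $\Sigma$, conditioned on a convex set, has covariance at most $\Sigma$ [19].

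*Proof.* **The surrogate loss.** The threshold $t_i$ has density $pkv^{p-1}$ on $[0,t_0]$. Let $X_i$ be the random term in (5). Integration gives

$$\mathbb E\,g_i(r)=|r|^p,\qquad\mathbb EX_i^2\le\frac{p(p-1)^2}{p-2}\cdot\frac{|r|^p}k,\qquad\mathbb E\,t_i^{-2}=\frac p{p-2}k^{2/p}.\tag{13}$$

A sum of independent nonnegative variables falls $a$ below its mean with probability at most $\exp(-a^2/(2\sum_i\mathbb EX_i^2))$. For fixed $r$ with $\|r\|_p\le2$, we thus have $G(r)\ge\|r\|_p^p-\varepsilon/2$, except with probability $e^{-\Omega(\varepsilon^2k)}$.

With high probability all $U_i\ge e^{-L}$, and then $G$ is $e^{O(L)}$-Lipschitz on this ball. A union bound over a net of size $e^{O(dL)}$ gives

$$G(r)\ge\|r\|_p^p-\varepsilon\quad\text{for all }r\text{ in the column space of }[A\ b]\text{ with }\|r\|_p\le2.\tag{14}$$

Since $G$ is nondecreasing along rays, $G>2$ on the rest of the column space.

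**Communication.** The sketch $B$ preserves norms within a factor $2$. Exponential tilts of a conditioned Gaussian are again conditioned Gaussians with the same $\Sigma$. Integrating the covariance bound twice shows that, under each conditioned law, every linear functional of unit dual $B$-norm is sub-Gaussian with variance parameter $m/d$.

Any $\ell$ consecutive cuts retain probability at least $e^{-\ell}$. By Jensen's inequality, the shift $a$ in the mean of such a functional satisfies $\lambda a\le\ell+\lambda^2m/(2d)$ for all $\lambda>0$. Therefore

$$\|x_j-x_{j-\ell}\|_B^2\le2\ell m/d.\tag{15}$$

By Lemma 1(a), a dyadic increment costs $\tilde O(1+\ell m/(d\varepsilon^2))$ measurements. The initial residual costs $\tilde O(m/\varepsilon^2)$, because of the test in step 1. The sketch and the cuts cost $\tilde O(d^2)$. Over all intervals and guesses, the total is $\tilde O(d^2+m/\varepsilon^2)$.

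**Scores are upper bounds.** Write $r=r(x_j)$ and $\hat r=\hat r_j$. After soft-thresholding, $\hat r_i$ lies between $0$ and $r_i$, and $|\hat r_i|\ge|r_i|-2\varepsilon t_i$. Since $g_i$ vanishes on $[-t_i,t_i]$, we have $G(\hat r)\ge G((1-2\varepsilon)r)$. By (14), every scored point satisfies $(1-2\varepsilon)^p\|r\|_p^p\le G(\hat r)+\varepsilon$.

**Some score is small.** Consider a guess $\Gamma$ for which the rescaled optimum lies in $[1/2,1]$, and put $r^*=r(x^*)$. Then $\|r^*\|_2^2\le n^{1-2/p}$. By (13) and the Chebyshev and Markov inequalities, with probability at least $0.96$,

$$G(r^*)\le\|r^*\|_p^p+\varepsilon,\qquad\sum_i(r_i^*/t_i)^2\le m .$$

This guess is then not skipped, and $\|x^*-x_0\|_B\le4\sqrt m$. There is a ball around $x^*$ of radius $e^{-O(L)}$ on which $G(r(x))\le G(r^*)+\varepsilon$. Its $\mathcal G$-probability is $e^{-O(dL)}$. Each cut removes at least a $1/e$ fraction of the remaining probability, so some cut $j$ removes a point $x$ of this ball. By convexity,

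$$G(r(x))\ge G(\hat r_j)+\langle\nabla G(\hat r_j),r(x_j)-\hat r_j\rangle+\langle A^\top\nabla G(\hat r_j),x-x_j\rangle .$$

The middle term is nonnegative, entry by entry. The last term is at least $-\varepsilon$, because $x$ was removed, the error in $h_j$ is negligible, and (15) gives $\|x-x_j\|\le e^{O(L)}$. Hence $G(\hat r_j)\le\|r^*\|_p^p+3\varepsilon\le2$. In the original scale, this point has score at most $(1+O(\varepsilon))\mathrm{OPT}^p$. ∎

### C. Discussion on Optimality

**Theorem 3.** *Let $s\ge2$ and $n\ge d$. Consider protocols that succeed with probability $0.9$ on all shares bounded by a sufficiently large polynomial in $n$ and $s$.*

*(a) Let every loss equal a fixed convex $f_0$. Suppose $g(x)=f_0(x)+f_0(-x)$ is $C^2$ near $1/2$, with $g'(1/2)>0$. For a small constant $c$, additive error $c/n$ in (1) requires $\Omega(sn)$ bits. This includes the hinge, logistic and $\ell_p$ losses. The same bound holds for $\ell_p$ regression within a factor $1+c/n^2$.*

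*(b) Any multiplicative approximation for $\ell_p$ regression requires $\Omega(sd^2)$ bits.*

*(c) For fixed $p>2$, any constant-factor approximation requires $\Omega(sn^{1-2/p}d^{2/p}/\log n)$ bits.*

Part (b) is due to [2], where it is stated for $p\le2$. We include a short proof. We use two known two-party bounds:

- Set disjointness on $n'$ elements requires $\Omega(n')$ bits [21].
- Let $u,v\in\{0,\dots,B\}^{n'}$. Suppose every entry of $v-u$ is $0$ or $1$, except possibly one *spike* equal to $B$. Deciding whether there is a spike requires $\Omega(n'/B^2)$ bits [22]; see [23] for this form of the promise.

*Proof.* We first reduce to two parties by symmetrization [20]. Suppose a protocol uses $C$ bits. Alice and Bob hold matrices with sum $Z$. They draw public masks $R_1,\dots,R_{s-1}$ with entries uniform on a long integer interval, and put $R_s=-\sum_{j<s}R_j$. Alice adds her input to a random $R_j$ with $j<s$ and plays worker $j$. Bob adds his input to $R_s$ and plays everyone else.

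For a polynomially long interval, the shares are within total variation $0.01$ of $(R_1,\dots,R_{s-1},R_s+Z)$, whose law does not depend on $j$. The players abort after $20C/(s-1)$ bits. By Markov's inequality, their output is within total variation $0.06$ of a law that depends only on $Z$ and is correct with probability $0.9$. It remains to bound the cost of such two-party protocols.

(a) Given $u,v\in\{0,1\}^{\lfloor n/6\rfloor}$, the players exchange their Hamming weights $|u|$ and $|v|$, which we may assume positive. They use a single feature. For each $i$ they form the two rows $(a,b)=\pm(u_i-v_i,0)$. They add $|u|+|v|-1$ pairs of rows $\pm(1,1)$. Up to a constant,

$$f(x)=(|u|+|v|-2|u\wedge v|)\,g(x)+(|u|+|v|-1)\,g(1-x).$$

Thus $f'(1/2)=(1-2|u\wedge v|)g'(1/2)$, and $f''=O(n)$ near $1/2$. So $f(1/2)$ exceeds the minimum by $\Omega(1/n)$. By convexity, an accurate solution lies below $1/2$ exactly when the sets are disjoint. The relative-error claim follows from $f(1/2)=O(n)$.

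(b) Let $h=\lfloor d/2\rfloor$. Alice encodes $M\in\{0,1\}^{h\times h}$ in the consistent system $u_1=1$, $u_{j+1}=2u_j$, $v=Mu$. A multiplicative approximation must solve it exactly, and $v$ reveals all $h^2$ bits of $M$.

(c) By (b), we may assume $n\ge9d$. Let $K$ be a large constant, and first suppose $d\ge K$. Put

$$m=\lfloor n/d\rfloor-1,\qquad h=\lfloor d/K\rfloor,\qquad B_1=\lceil(Km)^{1/p}\rceil,\qquad B=\lceil(K^2m)^{1/p}\rceil .$$

Take a spike instance of length $\lfloor md/4\rfloor$. Pad it to length $md$ with $h-1$ public spikes, at least $md/4$ zeros and at least $md/4$ ones. Permute the entries at random and split the resulting vector $z$ into $d$ blocks of length $m$. The players solve the regression problem

$$\min_x\ \sum_{j=1}^d\Big(B_1^p|x_j-1|^p+\sum_{i\in\text{block }j}|z_ix_j|^p\Big).$$

Suppose the original instance has a spike. Setting $x_j=0$ on blocks with a spike and $x_j=1$ elsewhere costs $O(dm)$, with a constant independent of $K$. Flag block $j$ if the returned solution has $x_j<1/2$.

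Each flagged block costs at least $Km/2^p$, and each unflagged spike costs at least $K^2m/2^p$. A constant-factor solution therefore flags an $O(1/K)$ fraction of the blocks and misses an $O(1/K)$ fraction of the spikes.

Given $z$, the position of an original entry is uniform among the positions with the same value. So the original spike is flagged with probability at least $3/4$, and every other original entry with probability at most $1/4$. After $O(\log n)$ independent repetitions, the most frequently flagged entry is the spike with probability at least $0.9$. The players check that entry directly, which also handles instances without a spike. The total cost must be $\Omega(md/B^2)=\Omega(n^{1-2/p}d^{2/p})$.

For $d<K$, use one block with $m=n-1$ and no padding. The same cost comparison shows that the block is flagged exactly when it contains a spike. ∎

**Corollary 2.** *Let $s\ge2$ and $n\ge d$, with polynomially bounded data. For fixed $p>2$ and fixed $\varepsilon>0$, the communication complexity of $(1+\varepsilon)$-approximate $\ell_p$ regression is $\tilde\Theta(s(d^2+n^{1-2/p}d^{2/p}))$. For fixed $p\ge1$ and inverse polynomial $\varepsilon\le c/n^2$, it is $\tilde\Theta(s(n+d^2))$.*

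**Remark 1.** Theorem 3(b) relies on relative error. We do not show that the $d^2$ term is necessary for additive error when $n<d^2$. We also do not claim that the dependence on $\varepsilon$ in Theorem 2 is optimal. All bounds concern communication; local running time and the powers of $L$ have not been optimized.

## V. Conclusion

We gave two protocols for learning linear predictors from arbitrarily partitioned data. Both keep the total movement of the residuals small and use sketches to locate that movement. SketchedIPM solves convex Lipschitz empirical risk minimization to high accuracy with $\tilde O(s(n+d^2))$ bits. SketchedCentroid and our lower bound determine, up to logarithms, the communication complexity of constant-accuracy $\ell_p$ regression for $p>2$.
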